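# Directional search with nonconvex prior information: optimal rates beyond acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function of $n$ variables with an $L$-Lipschitz gradient is to be minimized. One query returns its value and one directional derivative, and a solution is known to lie in a set $X$. A prox-structure can exploit only the convex hull of $X$, whereas sparsity and compressibility are nonconvex properties. The minimax error after $N$ queries is found here, up to logarithmic factors, for every set $X$, convex or not, that is closed under permuting and shrinking coordinates. For the $p$-ball of radius $R$ with $0<p\le1$ and $n\le N\le n^2$, it equals $LR^2n^{2/p-1}/N^{2/p}$. For $p<1$ this is faster than the accelerated rate $LR^2n/N^2$. The upper bound comes from a general theorem: given any $M$ starting points, the complexity of accelerated directional search from the best of them is attained at an additive cost of about $n\ln M$ queries. All bounds count queries, not arithmetic operations.

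*Keywords:* directional search, oracle complexity, non-Euclidean prox-structure, compressible solutions, lower bounds.

## 1. Introduction

Vorontsova, Gasnikov and Gorbunov [1] used linear coupling [2] to build an accelerated directional search that benefits from sparsity of the solution. If the solution has 1-norm at most $R$, its error after $N$ directional derivatives is $\tilde O(LR^2n/N^2)$, where the tilde hides logarithms. Without acceleration the error is $\tilde O(LR^2/N)$ [3, 4]. High accuracy can always be reached with $\tilde O(n^2)$ function values [5].

Dorn et al. [6] proved that, with function-value queries, the rate of [1] is optimal on $p$-balls for $1\le p\le2$ and $n\lesssim N\lesssim n^2$. Nonsmooth lower bounds appear in [7, 8]. For the solution of Nemirovski's full-gradient problem, which is discussed in [1], see [9, 10].

These results describe what is known about the solution by a convex set, and this discards most of the information that motivated [1]. The usual model of a nearly sparse vector is the $p$-ball with $p<1$, and its convex hull is the whole 1-ball. Other work on sparsity imposes conditions on the gradient [11] or uses stochastic first-order oracles [12].

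The present paper determines how much the discarded information is worth. Section 2 gives one formula for the minimax error on all symmetric sets. Section 3 gives the lower bound, and Section 4 gives the method, which needs no symmetry. Section 5 treats compressible vectors, sparse vectors and matrices of nearly low rank.

Several ingredients of the method are borrowed: coupling of descent and mirror steps [1, 2], weighted majority [13], outlier removal [14], partial classification of points after an isotropic transformation [15], dyadic estimation of gradient differences [16], and a randomly chosen level of precision [17]. Nearly singular random matrices were used for lower bounds in [6, 18], and affine slices of a matrix distribution in [6].

## 2. Problem statement

Consider the problem
$$f(x)\to\min_{x\in\mathbb R^n},\qquad n\ge100,$$
where $f$ is convex and $\|\nabla f(x)-\nabla f(x')\|_2\le L\|x-x'\|_2$. It is known that $f$ has a minimizer $x_*$ in a given set $X$. Write $f_*=f(x_*)$.

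On a query $(x,e)$ the oracle returns $f(x)$ and $\langle\nabla f(x),e\rangle$ exactly. Methods are adaptive and randomized, with Borel decision rules. Their queries and output may lie anywhere in $\mathbb R^n$. Let $\mathcal N(X,\varepsilon)$ be the least number of queries with which some method finds, for every such $f$, a point with $f(x)-f_*\le\varepsilon$ with probability at least $2/3$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A compact set $X$ is called *symmetric* if it is closed under permuting coordinates and multiplying them by numbers from $[-1,1]$. Convexity is not required. Let $a_s$ be the largest $a$ such that $X$ contains the vector with $s$ coordinates equal to $a$ and the others zero. Put
$$\psi(N)=L\max_{N/n\le s\le n}\ s\,a_s^2\,\min\Big\{1,\ \frac sN,\ \frac{ns}{N^2}\Big\},\tag{1}$$
and $\psi(N)=0$ for $N>n^2$.

**Theorem 1.** *Let $X$ be symmetric, $R=\max_{x\in X}\|x\|_2$, $\varepsilon>0$, and let $N\ge1$ be an integer.*

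*(a) If $\varepsilon\le c\,\psi(N)/\ln^3n$, then $\mathcal N(X,\varepsilon)\ge cN$, even for quadratic $f$.*

*(b) If $\varepsilon\ge C\psi(N)\ln n$, then $\mathcal N(X,\varepsilon)\le CN\ln^8(n+LR^2/\varepsilon)$.*

Thus $\psi(N)$ is the minimax error, up to logarithmic factors in the error and in the number of queries. All proofs are in the Appendix.

## 3. The hidden boundary point problem

Fix a norm on $\mathbb R^D$ and draw $z_1,\dots,z_m$ independently and uniformly from its unit ball. Choose an index $j_*$ uniformly and replace $z_{j_*}$ by $z_{j_*}/\|z_{j_*}\|$. The task is to locate $j_*$.

**Lemma 1.** *Suppose a procedure makes $q$ exact adaptive linear measurements of $(z_1,\dots,z_m)$ and outputs a list $S$ of at most $l$ indices. Then*
$$\mathbb P(j_*\notin S)\ge\frac12\Big(1-\frac lm-\frac q{mD}\Big).$$

For the operator norm on symmetric matrices, a boundary point gives a singular block of a block-diagonal Hessian. A quadratic function can be arranged to have a minimizer supported on the singular blocks. This leads to the following statement.

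**Lemma 2.** *Let $T,r,m$ be positive integers with $m\ge50r$ and $mT\le n$. Fix $m$ disjoint blocks of $T$ coordinates. Let $X_0$ consist of the vectors supported on at most $r$ blocks with $\|x\|_2\le C$ and $\|x\|_\infty\le C\ln n/\sqrt{rT}$. For $L=2$ and $\varepsilon=cr/(mT^2\ln n)$,*
$$\mathcal N(X_0,\varepsilon)+1\ge mT^2/100,$$
*even for quadratic $f$.*

## 4. Justification of the upper bound

Let $\|\cdot\|\ge\|\cdot\|_2$ be a norm with dual norm $\|\cdot\|_*$. Let $d$ be a prox-function that is 1-strongly convex in $\|\cdot\|$, with $d\ge d(0)=0$. For a standard Gaussian vector $\xi$ put
$$\omega^2=\max\{1,\ \mathbb E\|\xi\|_*^2\}\le n.$$
For the 1-norm one has $\omega^2\le C\ln n$, and $d$ can be chosen with $d(x)\le C\|x\|_1^2\ln n$ [19].

**Theorem 2.** *Let $Y$ be any set of $M$ points of 2-norm at most $R$. Let $2\Theta\le R^2$ and $0<\varepsilon\le LR^2$. Suppose that $d(x_*-y_*)\le\Theta$ for some unknown $y_*\in Y$. Then an $\varepsilon$-solution can be found with probability at least $2/3$ in*
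$$O\Big(\ell^6\Big[n\ln(2M)+\omega\sqrt{nL\Theta/\varepsilon}\Big]\Big)\tag{2}$$
*queries, where $\ell=\lceil C_0\ln(nLR^2\varepsilon^{-1}\ln 3M)\rceil$ and $C_0$ is an absolute constant.*

Up to logarithms, the second term in (2) is the complexity of the method of [1] started at $y_*$.

Rescale so that $L=R=1$. One may assume $\Theta\ge\varepsilon/2$, which adds at most $n$ inside the brackets in (2). The method starts at $0$, where $f(0)-f_*\le2$, and never increases $f$. Hence $\|\nabla f\|_2\le2$ at every current point.

The method consists of stages. A stage with target $\Delta\in[\varepsilon,2]$ uses the parameters
$$\zeta=\frac\Delta{40},\quad k=\Big\lceil\omega\sqrt{\frac{\Theta}{n\Delta}}\Big\rceil,\quad\sigma^2=\frac{\zeta^2k}{2\Theta},\quad\alpha=\frac{\Theta}{\zeta k},\quad\delta=\frac{\sigma^2}{8\omega^2},\quad\Lambda=n\ell.$$
They satisfy $\Delta/\delta\le Cnk$. The constant $C_0$ is chosen last, so large that $1/\zeta$, $\sigma$, $\Lambda$ and the bound (2) are at most $e^{\ell/20}$.

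Each candidate $y\in Y$ runs its own mirror descent, with current point $z_y$. All candidates share one descent sequence $x$. A candidate takes a step only when a test shows that the current gradient is useful to it.

> **Algorithm 1 (one stage).** Input: a point $x$ with $f(x)-f_*\le2\Delta$.
>
> Set $G_y=0$ and $c_y=0$ for all $y\in Y$. Perform $\lceil C(\ln M+k)\rceil$ epochs, each consisting of steps 1–3, and return $x$.
>
> 1. Set $z_y=y+\arg\min_{d(t)\le\Theta}\{\alpha\langle G_y,t\rangle+d(t)\}$. Let $\mu(y)$ be proportional to $2^{-c_y}$, with total mass 1. Unmark all candidates.
> 2. Repeat at most $48\Lambda$ times, while the unmarked mass is at least $1/2$:
>    - compute the centre $z$ of the unmarked candidates (Lemma 4);
>    - set $x\leftarrow\mathrm{Desc}(x,z)$ (Lemma 3);
>    - apply the test of Lemma 4 with $g=\nabla f(x)$, and record $x(y)=x$ for each newly marked $y$.
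> 3. For every marked $y$, add the estimate $\hat g(x(y))$ of Lemma 3 to $G_y$ and increase $c_y$ by 1.

The analysis rests on two lemmas. The first says that the gradient can be kept small in the dual norm at a cost paid for by the decrease of $f$.

**Lemma 3.** *There is a procedure $\mathrm{Desc}$ with the following properties. Consider an epoch with $J$ calls to it, during which $f$ decreases by $\Gamma$.*

*(i) A call does not increase $f$, and its output satisfies $\langle\nabla f(x),z-x\rangle\ge-\zeta$.*

*(ii) The calls form at most $J+\Gamma/\delta$ random estimates, each faulty with conditional probability at most $e^{-\ell}$. Until a fault occurs, every output satisfies $\|\nabla f(x)\|_*\le\sigma$.*

*(iii) After the last call, estimates $\hat g(x)$ are formed for all outputs. Conditionally on everything before, they are unbiased and $\mathbb E\|\hat g(x)-\nabla f(x)\|_*^2\le\sigma^2$.*

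*(iv) All this takes $n+O(\ell^3J+\ell^4\Gamma/\delta)$ queries.*

The second lemma performs a cutting-plane step with polylogarithmically many directional derivatives on average.

**Lemma 4.** *Let $\mu$ be a measure of mass between $1/2$ and $1$ on finitely many points $z_y$ with $\|z_y\|_2\le2$. There is a centre $z$ in their convex hull and a randomized test with the following properties. For every $g$ with $\|g\|_2\le2$, the test uses on average $O(\ell^2)$ inner products with $g$ and marks some candidates, so that:*

*(i) any fixed $y$ with $\langle g,z_y-z\rangle<-\zeta$ is marked with probability at most $e^{-\ell}$;*

*(ii) the expected marked mass is at least $1/(48\Lambda)$.*

## 5. Examples

**Compressible solutions.** For $X=\{x:\sum|x_i|^p\le R^p\}$ one has $a_s=Rs^{-1/p}$. If $1\le p\le2$ and $n\le N\le n^2$, the maximum in (1) is attained at $s=n$, and the rate of [1, 6] is recovered. If $0<p\le1$, it is attained at the smallest admissible $s$. Then $\psi(N)=LR^2/N$ for $N\le n$, and
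$$\psi(N)=\frac{LR^2}{n}\Big(\frac nN\Big)^{2/p}\qquad\text{for }N=n,2n,\dots,n^2.$$
For example, take $p=1/2$ and $\varepsilon=LR^2/n^3$. The bounds of [1, 3–5] give about $n^2$ queries, while the true complexity is about $n^{3/2}$.

**Sparse solutions.** Let $X$ consist of the $s$-sparse vectors of 2-norm at most $R$. Then $\psi(N)=LR^2\min\{1,s/N,ns/N^2\}$ for $N\le ns$, and $\psi(N)=0$ afterwards. So for $n\le N\le ns$ the method of [1] is optimal up to logarithms even when the solution is exactly sparse.

**Matrices of nearly low rank.** Let $n=w^2$ with $w\ge50$. Let $X$ consist of the $w\times w$ matrices whose singular values lie in the $p$-ball of radius $R$, where $0<p\le1$. For $1\le k\le w$, the accuracy $\varepsilon=cLR^2k^{-2/p}/(w^3\ln w)$ has complexity $kw^3$, up to logarithms of $w$ and $LR^2/\varepsilon$.

For the upper bound, every matrix in $X$ is within $Rk^{1-1/p}$ of a rank-$k$ matrix in the nuclear norm. Rounding the two $w\times k$ factors gives a net with $\ln M=\tilde O(kw)$. For the nuclear norm, $\omega^2\le Cw$ and $d\le C\|\cdot\|^2\ln w$ [19], so Theorem 2 gives $\tilde O(kw^3)$.

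For the lower bound, apply Lemma 2 with $r=1$ and blocks consisting of $\min\{k,\lfloor w/50\rfloor\}$ rows. Matrices in $X_0$ then have rank at most $k$, so $cRk^{1/2-1/p}X_0\subset X$, and it remains to rescale.

## 6. Conclusion

The minimax error of directional search has been determined, up to logarithms, for all symmetric sets. For compressible solutions it decays faster than $N^{-2}$, although the convex hull of the set admits no such rate. Theorem 2 also applies to any other bounded set, through a covering by small balls.

Algorithm 1 keeps a state for every point of $Y$, so its arithmetic cost in the examples is exponential in $N/n$. It remains open whether the rate $N^{-2/p}$ can be attained in polynomial time. The oracle was assumed exact, and the powers of the logarithms were not optimized.

## APPENDIX

The following standard facts are used, together with Gaussian and $\chi^2$ concentration (see [20]). Here $\Phi$ is a standard Gaussian matrix with $b$ rows, and the norm of a matrix is its operator norm.

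- **(F1)** For a centrally symmetric convex body $B$,
$$\mathbb E\max\{\|h\|_2:h\in B,\ \Phi h=0\}\le Cb^{-1/2}\,\mathbb E\max_{h\in B}\langle\xi,h\rangle.$$
- **(F2)** If $b\ge\ell$, then with probability at least $1-e^{-\ell}$ all $u,v$ in a fixed two-dimensional subspace satisfy $|\langle\Phi u,\Phi v\rangle/b-\langle u,v\rangle|\le\beta\|u\|_2\|v\|_2$, where $\beta=C\sqrt{\ell/b}$.
- **(F3)** For a fixed matrix $B$, $\mathbb E\|\Phi B\|\le C(\|B\|_F+\sqrt b\,\|B\|)$.
- **(F4)** $\mathbb P(\chi_h^2\le th)\le(et)^{h/2}$.

The dual averaging inequality [21] is also needed. If $t_i$ minimizes $\alpha\langle\sum_{j<i}g_j,t\rangle+d(t)$ on $\{d\le\Theta\}$, then for every $t$ in this set
$$\sum_i\langle g_i,t_i-t\rangle\le\frac\Theta\alpha+\frac\alpha2\sum_i\|g_i\|_*^2.\tag{3}$$

### Proof of Lemma 1

By averaging, the procedure may be taken deterministic. Assume $k_0=mD-q-lD>0$, since otherwise there is nothing to prove.

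Let $P=\{z:\max_j\|z_j\|<1\}$ and $F_j=\{z\in\bar P:\|z_j\|=1\}$. Let $\mathrm{pr}_j$ normalize the $j$-th block, and let $\mathbb P_j$ be the law of the input given $j_*=j$. Take any relatively open $O_j\subset F_j$ that contains $\{z\in F_j:j\notin S(z)\}$. For an affine subspace $H$ define
$$I_\tau(H)=\frac1\tau\sum_j\mathrm{vol}_H\{z\in H\cap P:\ \|z_j\|>1-\tau,\ \mathrm{pr}_j(z)\in O_j\}.$$
For $z$ uniform in $P$, the point $\mathrm{pr}_j(z)$ has law $\mathbb P_j$ and is independent of $\|z_j\|$. Also $\mathbb P(\|z_j\|>1-\tau)\le D\tau$. Therefore
$$I_\tau(\mathbb R^{mD})\le D\,\mathrm{vol}(P)\sum_j\mathbb P_j(O_j).\tag{4}$$

Let the procedure, after choosing $S$, also measure every coordinate of the blocks in $S$. The inputs consistent with any partial transcript form an affine subspace $H$ of dimension at least $k_0$. We show by backward induction that
$$\liminf_{\tau\to0}I_\tau(H)\ge\frac{k_0}2\,\mathrm{vol}_H(H\cap P).\tag{5}$$

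For a complete transcript, $S$ and the blocks in $S$ are constant on $H$. If $H\cap P$ is empty, (5) is trivial, so take $a\in H\cap P$. For $j\notin S$ we have $H\cap F_j\subset O_j$. By compactness, for small $\tau$ the condition $\mathrm{pr}_j(z)\in O_j$ in $I_\tau(H)$ then follows from the other conditions.

Consider the set of $z\in H\cap P$ with $\|z_j\|\le1-\tau$ for all $j\notin S$. Since $\|z_j-a_j\|<2$, the dilation $z\mapsto z+\frac\tau2(z-a)$ maps this set into $H\cap P$. Hence
$$I_\tau(H)\ge\tau^{-1}\big(1-(1+\tau/2)^{-\dim H}\big)\,\mathrm{vol}_H(H\cap P),$$
which gives (5).

For an incomplete transcript, the next measurement is either constant on $H$ or splits $H$ into parallel hyperplanes $H_t$. In the first case nothing changes. In the second, $I_\tau(H)=\int I_\tau(H_t)\,dt$, and Fatou's lemma gives (5).

Together, (4) and (5) give $\sum_j\mathbb P_j(O_j)\ge k_0/(2D)$. Take the infimum over the sets $O_j$, using outer regularity, and divide by $m$. Lemma 1 is proved.

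### Proof of Lemma 2

Put $\gamma=1/100$ and $D=T(T+1)/2$. Apply the construction of Section 3 to symmetric $T\times T$ matrices $Z$ with the operator norm. Let $\mathcal U$ be the law of $(I+Z)/2$ for $Z$ uniform in the ball. Let $\mathcal S$ be its law for a normalized $Z$, conditioned on $Z$ having the eigenvalue $-1$. Both laws are orthogonally invariant.

*Eigenvalues.* Under $\mathcal U$ the eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$ on $[0,1]^T$. Consequently, under $\mathcal S$ there is one zero eigenvalue, and the other $T-1$ have density proportional to
$$w(\lambda)=\prod_i\lambda_i\prod_{i<j}|\lambda_i-\lambda_j|\quad\text{on }[0,1]^{T-1}.$$
Under $\mathcal U$, given the smallest eigenvalue $t$, the others are distributed as $t+(1-t)\lambda_i$ with $\lambda\sim w$. By scaling,
$$\int_{[0,1]^{T-1}}\prod_i(\lambda_i-t)_+\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda=(1-t)^{D-1}\int w.$$
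Thus $t$ has density $D(1-t)^{D-1}\le D$. Differentiating at $t=0$ gives $\mathbb E_w\sum_i1/\lambda_i=D-1$. So under either law, the reciprocals of all eigenvalues except the smallest have expected sum at most $D$.

*The instance.* Let $A=\mathrm{diag}(A_1,\dots,A_m)$ have independent blocks. A uniformly chosen set of $r$ blocks has law $\mathcal S$, and the others have law $\mathcal U$. Put $h=\lfloor\gamma r\rfloor+1$ and $k=r-h+1\ge h$. Take an independent standard Gaussian $k\times mT$ matrix $G$ and vector $b\in\mathbb R^k$. Ignoring the unused coordinates, define
$$f(x)=\frac12\langle Ax,x\rangle+\frac{\|Gx-b\|_2^2}{2\|G\|^2}.$$
This function is convex and 2-smooth. Let the columns of $V_0$ be unit null vectors of the $r$ singular blocks. Then almost surely $x_*=V_0(GV_0)^+b$ satisfies $f(x_*)=0$.

Put $\tau=\gamma^2r/(mD)$. Extend $V_0$ to a matrix $V$ of orthonormal eigenvectors for all eigenvalues at most $\tau$, each supported in one block. Let $B$ vanish on their span and equal $A^{-1/2}$ on its orthogonal complement. By the eigenvalue estimates, the expected number of added columns is at most $2mD\tau=2\gamma^2r$, and
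$$\mathbb E\|B\|_F^2\le mD\big(1+\ln(1/\tau)\big)\le CmD\ln n,\qquad\|B\|\le\tau^{-1/2}.$$
The following four properties hold together with probability at least $1-9\gamma$.

1. $V$ has at most $(1+\gamma)r$ columns. By Markov's inequality this fails with probability at most $2\gamma$.
2. $\|GB\|$ and $\|G\|$ are at most $C\sqrt{mD\ln n}$, and $\|GV\|\le C\sqrt r$. By (F3) this fails with probability at most $3\gamma$.
3. $x_*\in X_0$. Indeed, $\|x_*\|_2^2$ is distributed as $\chi_k^2/\chi_h^2$ with $h>\gamma r$, so (F4) bounds the 2-norm. The direction of $(GV_0)^+b$ and the null vectors are uniform on their spheres, which bounds the $\infty$-norm. For large $C$ this fails with probability at most $3\gamma$.
4. The vector $b$ is at distance at least $\eta\sqrt r$ from the span of any $k-h$ columns of $GV$. Given property 1, there are at most $4^{h/\gamma}$ sets of columns. By (F4), each fails with probability at most $(e\eta^2/\gamma)^{h/2}$. For a small absolute $\eta$ the total is at most $\gamma$.

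*A solution reveals the singular blocks.* Assume these properties, and let $f(x)\le\varepsilon_0=c_0r/(mD\ln n)$. Write $x=Vu+x_\perp$ with $x_\perp$ orthogonal to the columns of $V$. Then
$$\|GVu-b\|_2\le(\|GB\|+\|G\|)\sqrt{2\varepsilon_0}\le C\sqrt{c_0r}.$$
The coordinates of $u$ with modulus at most $\theta/\sqrt r$ contribute a vector of norm at most $C\theta\sqrt r$ to $GVu$. Choose $\theta$, and then $c_0$, small enough. By property 4, at least $k-h+1\ge(1-2\gamma)r$ coordinates of $u$ exceed $\theta/\sqrt r$ in modulus. At least $(1-3\gamma)r$ of them correspond to $V_0$.

Hence the list $S=\{j:\|x_j\|_2>\theta/\sqrt r\}$ contains at least $(1-3\gamma)r$ singular blocks. A listed block with no column of $V$ contributes at least $\tau\theta^2/r$ to $\langle Ax,x\rangle\le2\varepsilon_0$. For small $c_0$ there are at most $r$ such blocks, so $|S|\le3r$.

Take a method with $N$ queries and accuracy $\varepsilon\le\varepsilon_0$. Run it five times and keep the best output, which reduces its failure probability below $\gamma$. Form $S$, replacing it by the empty list if $|S|>3r$. A uniformly chosen singular block is then missed with probability at most $9\gamma+\gamma+3\gamma=13\gamma$.

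*Reduction.* Take an input $Z_1,\dots,Z_{m'}$ of Lemma 1 with $m'=m-r+1$. For each of the two signs, form the blocks $(I\pm Z_j)/2$, add $r-1$ independent blocks of law $\mathcal S$, shuffle the blocks, and run the procedure above. Output the input indices that appear in either list.

For one sign the hidden block is singular. For that sign the instance has exactly the law above, and the hidden block is uniform among the singular ones. Each query is simulated by two linear measurements, so $q\le20(N+1)$ and $l\le6r$. Lemma 1 gives
$$0.13\ge\frac12\Big(1-\frac6{49}-\frac{20(N+1)}{m'D}\Big).$$
Hence $N+1\ge mT^2/100$. Lemma 2 is proved.

### Proof of Lemma 3

For a vector $u$ and independent standard Gaussian vectors $\xi_i$, put $E_m(u)=\frac1m\sum_{i\le m}\langle u,\xi_i\rangle\xi_i$. Splitting each $\xi_i$ along $u$ and $u^\perp$ shows that $E_m(u)-u$ is distributed as
$$(\chi_m^2/m-1)\,u+(\chi_m/m)\,\|u\|_2\,\xi^\perp,$$
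where $\xi^\perp$ is an independent standard Gaussian vector in $u^\perp$. By Jensen's inequality, $\mathbb E\|\xi^\perp\|_*^2\le\omega^2$. So $E_m(u)$ is unbiased, and
$$\mathbb E\|E_m(u)-u\|_*^2\le6\omega^2\|u\|_2^2/m.\tag{6}$$
For $m\ge\ell$, concentration also gives $\|E_m(u)-u\|_*\le C\omega\|u\|_2\sqrt{\ell/m}$ with probability at least $1-e^{-\ell}$.

During an epoch the procedure keeps reference points $x_0,x_1,\dots$. The point $x_0$ is the current point at the start of the epoch, and $\tilde g_0=\nabla f(x_0)$ is computed with $n$ queries. For $t\ge1$, let $\pi(t)$ be $t$ with its lowest nonzero binary digit set to zero. A call $\mathrm{Desc}(x,z)$ runs the following loop.

- **A.** Replace $x$ by a point of the segment $[x,z]$ with no larger value and with $\langle\nabla f(x),z-x\rangle\ge-\zeta$.
- **B.** Let $t$ be the next unused index. If the midpoint of $x$ and $x_{\pi(t)}$ has value at most $f(x)-\delta$, move there and go to A. Otherwise set $x_t=x$ and
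$$\tilde g_t=\tilde g_{\pi(t)}+E_{m_t}(u_t),\qquad u_t=\nabla f(x_t)-\nabla f(x_{\pi(t)}),$$
where $m_t=\big\lceil C\ell^3\big(1+(f(x_{\pi(t)})-f(x_t))/\delta\big)\big\rceil$. This takes $2m_t$ queries.
- **C.** Choose $v$ with $\|v\|=1$ and $\langle\tilde g_t,v\rangle=\|\tilde g_t\|_*$. If $f(x-\sigma v/2)\le f(x)-\delta$, move there and go to A. Otherwise return $x$.

To perform A, keep $x$ if the derivative along $z-x$ is nonnegative at $x$, and take $z$ if it is nonpositive at $z$. Otherwise bisect on its sign until the parameter interval has length at most $\zeta/\|z-x\|_2^2$, and take the left endpoint. This proves (i). All current points arise from points of 2-norm at most 2 through convex combinations and at most $e^{\ell/20}$ steps of length at most $\sigma/2$. So the bisection takes $O(\ell)$ queries.

Every return to A decreases $f$ by at least $\delta$, so there are at most $J+\Gamma/\delta$ passes. Apply the inequality
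$$f(a)\ge f(b)+\langle\nabla f(b),a-b\rangle+\tfrac12\|\nabla f(a)-\nabla f(b)\|_2^2$$
with $b$ the midpoint in B and with $a=x_t$ and $a=x_{\pi(t)}$, and add the results. Since the midpoint was rejected,
$$\tfrac14\|u_t\|_2^2\le f(x_t)+f(x_{\pi(t)})-2f(b)\le f(x_{\pi(t)})-f(x_t)+2\delta.$$

By the choice of $m_t$ and $\delta$, the error $\|E_{m_t}(u_t)-u_t\|_*$ has root mean square at most $\sigma/(4\ell)$. It exceeds $\sigma/(4\ell)$ with probability at most $e^{-\ell}$, and this event is called a fault. The path $t,\pi(t),\dots,0$ has at most $\ell$ edges. So in the absence of faults, $\|\tilde g_t-\nabla f(x_t)\|_*\le\sigma/4$.

If C returns $x$, then $\langle\nabla f(x),v\rangle<\sigma/2$, because otherwise the trial step would gain at least $\sigma^2/8\ge\delta$. Hence $\|\nabla f(x)\|_*\le\langle\tilde g_t,v\rangle+\sigma/4\le\sigma$. This proves (ii).

For (iii), recompute all the estimates $\tilde g_t$ after the last call, with fresh Gaussian vectors, and apply Minkowski's inequality along each path.

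For (iv), the intervals $[\pi(t),t]$ of equal length have disjoint interiors, and there are at most $\ell$ different lengths. Therefore $\sum_t(f(x_{\pi(t)})-f(x_t))\le\ell\,\Gamma$, and summing the $m_t$ gives the bound. Lemma 3 is proved.

### Proof of Lemma 4

*The centre.* Put $\kappa=20/\zeta$ and $v_y=\kappa(z_y,1)\in\mathbb R^{n+1}$. For a measure $\nu$ of mass $|\nu|$, let $\Sigma(\nu)=I+\int vv^\top d\nu$. Choose $\nu$ to minimize $\ln\det\Sigma(\nu)-\Lambda|\nu|$ over $0\le\nu\le\mu$.

Since $0\le\ln\det\Sigma(\nu)\le\ln\det\Sigma(\mu)\le\Lambda/4$, comparison with $\mu$ gives $|\nu|\ge1/4$. Write $\Sigma=\Sigma(\nu)$ and $u_y=\Sigma^{-1/2}v_y$. Differentiating in $\nu(y)$ shows that $\|u_y\|_2^2\le\Lambda$ whenever $\nu(y)>0$. Only these candidates will be tested. The centre $z$ is the $\nu$-weighted mean of the points $z_y$.

Put $\varphi(y)=\langle g,z_y-z\rangle$ and $h=\kappa^{-1}\Sigma^{1/2}(g,-\langle g,z\rangle)$. Then $\varphi(y)=\langle h,u_y\rangle$ and $\int\varphi\,d\nu=0$. An inner product with $h$ costs one inner product with $g$.

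*An auxiliary norm.* Define $[a]=\int|\langle a,u\rangle|\,d\nu+\|\Sigma^{-1/2}a\|_2$. Then
$$[h]\le A:=\int|\varphi|\,d\nu+\zeta/4.$$
By the definition of $\Sigma$,
$$\langle\xi,a\rangle=\int\langle\xi,u\rangle\langle u,a\rangle\,d\nu+\langle\Sigma^{-1/2}\xi,\Sigma^{-1/2}a\rangle.\tag{7}$$
Taking $\xi=a$ gives $\|a\|_2\le\sqrt\Lambda\,[a]$. Hence $|\langle a,u_y\rangle|\le\Lambda[a]$ on the support of $\nu$.

Now let $\xi$ be Gaussian, and split the integral in (7) at $|\langle\xi,u\rangle|=\sqrt{\Lambda\ell}$. This gives
$$\mathbb E\max_{[a]\le1}\langle\xi,a\rangle\le\sqrt{\Lambda\ell}+\Lambda^{3/2}e^{-\ell/2}+\sqrt{n+1}\le3\sqrt{\Lambda\ell}.\tag{8}$$

*The test.* Draw $i\in\{0,\dots,\lceil\log_26\Lambda\rceil\}$ with probability proportional to $2^{-i}$, and put $b=\lceil C_1\ell2^i\rceil$ with a large constant $C_1$. Then $\mathbb Eb=O(\ell^2)$. Measure $\Phi h$ and $\Psi h$ for independent standard Gaussian matrices $\Phi,\Psi$ with $b$ rows. Let $\hat h$ minimize $[\,\cdot\,]$ subject to $\Phi\hat h=\Phi h$, and put $e=h-\hat h$. The vector $\Psi e$ is known. With $\beta\le1/2$ from (F2), mark $y$ if
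$$\underline\varphi(y):=\langle\hat h,u_y\rangle+\frac{\langle\Psi e,\Psi u_y\rangle}b-2\beta\sqrt{\Lambda/b}\,\|\Psi e\|_2\ \ge-\zeta.$$

Apply (F2) to $\Psi$ and the span of $e$ and $u_y$. With probability at least $1-\exp(-\ell)$,
$$\varphi(y)-5\beta\sqrt\Lambda\,\|e\|_2\le\underline\varphi(y)\le\varphi(y).$$
This proves (i).

Next, $\Phi e=0$ and $[e]\le2A$. By (F1) and (8), given $i$, we have $\|e\|_2\le CA\sqrt{\Lambda\ell/b}$ with probability at least $3/4$. For large $C_1$ this implies $5\beta\sqrt\Lambda\|e\|_2\le2^{-i}\Lambda A$. Put $W=\varphi+\zeta$. Given $i$, a candidate with $W(y)\ge2^{-i}\Lambda A$ is therefore marked with probability at least $1/2$.

On the support of $\nu$ we have $W\le2\Lambda A$. If $W(y)\ge A/6$, some admissible $i$ satisfies $W(y)/2\le2^{-i}\Lambda A\le W(y)$. This $i$ is drawn with probability at least $2^{-i-1}$. So $y$ is marked with probability at least $W(y)/(8\Lambda A)$.

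Finally, since $\int\varphi\,d\nu=0$ and $|\nu|\ge1/4$,
$$\int W_+\,d\nu\ge\max\Big\{\frac12\int|\varphi|\,d\nu,\ \frac\zeta4\Big\}\ge\frac A3.$$
The expected marked mass is thus at least $(A/3-A/6)/(8\Lambda A)=1/(48\Lambda)$. Lemma 4 is proved.

### Proof of Theorem 2

Consider a stage whose input satisfies $f(x)-f_*\le2\Delta$.

*The candidate $y_*$ takes many steps.* Condition on the past at the start of an epoch. Let $p$ be the probability that the epoch marks mass greater than $1/2$. Each of the $48\Lambda$ repetitions takes place with probability at least $1-p$. By Lemma 4(ii), the expected marked mass is at least $\max\{1-p,\,p/2\}\ge1/3$.

So each epoch multiplies $\sum_y2^{-c_y}$ by at most $5/6$ in expectation. After $S=\lceil C(\ln M+k)\rceil$ epochs,
$$\mathbb P(c_{y_*}<k)\le2^kM(5/6)^S\le1/10.$$

*Its steps force a small error.* Call a failure either a fault in Lemma 3 or a marking of $y_*$ with $\langle g,z_{y_*}-z\rangle<-\zeta$. By the union bound, a failure occurs with probability at most $1/10$.

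Let $\mathcal K$ be the set of epochs in which $y_*$ is marked, it has been marked fewer than $k$ times before, and no failure has occurred by the end of step 2. Membership in $\mathcal K$ is decided before the estimates of step 3 are drawn. These epochs form an initial segment of the steps of $y_*$.

In an epoch of $\mathcal K$, write $x=x(y_*)$ and $g=\nabla f(x)$. Then
$$f(x)-f_*\le\langle g,x-z\rangle+\langle g,z-z_{y_*}\rangle+\langle g,z_{y_*}-x_*\rangle\le2\zeta+\langle g,z_{y_*}-x_*\rangle.$$
By Lemma 3, $\hat g(x)$ is conditionally unbiased and $\mathbb E\|\hat g(x)\|_*^2\le4\sigma^2$. Inequality (3) with $t=x_*-y_*$ gives
$$\mathbb E\sum_{\mathcal K}\big(f(x(y_*))-f_*\big)\le2\zeta k+\frac\Theta\alpha+2\alpha\sigma^2k=4\zeta k=\frac{k\Delta}{10}.$$
The value of $f$ never increases. So the probability that $|\mathcal K|=k$ and the final error exceeds $\Delta$ is at most $1/10$.

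*Cost.* During the stage $f$ decreases by at most $2\Delta$, and $\Delta/\delta\le Cnk$. By Lemmas 3 and 4, the expected number of queries is $O(\ell^4n(\ln M+k))$. Stop the stage, keeping the current point, if it reaches ten times this bound. The stage then succeeds with probability at least $1-4/10>1/2$.

Use the targets $\Delta=2^j\varepsilon$ for $j=\lceil\log_2(1/\varepsilon)\rceil,\dots,0$, and run $\ell$ consecutive stages for each target. The probability that some target is not reached is at most $\ell2^{-\ell}<1/3$. Since $nk\le n+\omega\sqrt{n\Theta/\varepsilon}$, the total cost is (2). Theorem 2 is proved.

### Proof of Theorem 1

**(a)** Let $s$ attain the maximum in (1). Suppose the parameters of Lemma 2 satisfy $rT\le s$. Then $\lambda X_0\subset X$ for $\lambda=a_s\sqrt{rT}/(C\ln n)$. Replacing $f$ by $\frac12L\lambda^2f(\cdot/\lambda)$ shows that
$$\varepsilon\le\frac{cLa_s^2r^2}{mT\ln^3n}\quad\Longrightarrow\quad\mathcal N(X,\varepsilon)+1\ge\frac{mT^2}{100}.\tag{9}$$
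Put $s'=\min\{s,\lfloor n/100\rfloor\}\ge s/200$, and choose the parameters as follows.

- If $N\le n$, take $T=1$, $r=s'$ and $m=\max\{50s',N\}$. Then $mT^2\ge N$ and $r^2/(mT)\ge cs\min\{1,s/N\}$.
- If $N>n$, take $T=\min\{s',\lceil N/n\rceil\}$, $r=\lfloor s'/T\rfloor$ and $m=\lfloor n/T\rfloor\ge100r$. Since $s\ge N/n$, we have $N/(200n)\le T\le2N/n$. Hence $mT^2\ge cN$ and $r^2/(mT)\ge cns^2/N^2$.

In both cases (9) gives $\mathcal N+1\ge cN$ whenever $\varepsilon\le c\psi(N)/\ln^3n$.

Also $\mathcal N\ge1$. Indeed, take $v\in X$ with $\|v\|_2^2=sa_s^2$. The two functions $\frac L2\|x\pm v\|_2^2$ have no common $\varepsilon$-solution. This proves (a).

**(b)** We may assume $\varepsilon\le LR^2$, since otherwise $0$ is an $\varepsilon$-solution. By symmetry of $X$, the $s$-th largest modulus among the coordinates of $x_*$ is at most $a_s$. We use the prox-structure of the 1-norm.

*Case $N\ge n$.* Put $k=\min\{n,\lceil N/n\rceil\}$. By (1), $sa_s\le N\sqrt{\psi(N)/(nL)}$ for $s>k$. So $x_*$ is within
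$$\rho=\sum_{s>k}a_s\le N\ln n\,\sqrt{\varepsilon/(nL)}$$
of a $k$-sparse vector in the 1-norm.

Let $Y$ consist of the $k$-sparse vectors of 2-norm at most $R$ whose coordinates are multiples of $n^{-1}\sqrt{\varepsilon/L}$. With $\ell_0=\ln(n+LR^2/\varepsilon)$, we have $\ln M\le Ck\ell_0$. Apply Theorem 2 with $\Theta=C(\rho+\sqrt{\varepsilon/L})^2\ln n$ and radius $\max\{R,\sqrt{2\Theta}\}$. Since $\rho\le nR$, we have $\ell\le C\ell_0$. Moreover,
$$n\ln(2M)\le CN\ell_0,\qquad\omega\sqrt{nL\Theta/\varepsilon}\le CN\ln^2n.$$
This gives the stated bound.

*Case $N<n$.* Here the argument of [3, 4] suffices. Let $\bar x$ keep the $N$ largest coordinates of $x_*$. By (1),
$$\|\bar x\|_1\le(1+\ln n)\sqrt{N\psi(N)/L},\qquad f(\bar x)-f_*\le\frac L2\sum_{s>N}a_s^2\le\psi(N)\ln n.$$
Hence $d(\bar x)\le\Theta:=CN\psi(N)\ln^3n/L$.

Run $N'$ steps of dual averaging with the estimates $E_1(\nabla f(t_i))$ and $\alpha=1/(28\omega^2L)$. By (6),
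$$\mathbb E\|E_1(\nabla f)\|_*^2\le14\omega^2\|\nabla f\|_2^2\le28\omega^2L(f-f_*).$$
Inequality (3) with $t=\bar x$ then bounds the expected error of the average iterate by
$$56\omega^2L\Theta/N'+2\big(f(\bar x)-f_*\big).$$
For $N'=\lceil N\ln^3n\rceil$ this is at most $C\psi(N)\ln n$, and Markov's inequality completes the argument. Theorem 1 is proved.
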